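# The Price of Semi-Variance: Sharp Generalization Bounds for Test Agnostic Long-tail Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the semi-variance regularizer of DirMixE, which trains $K$ experts on $M$ label distributions sampled from a Dirichlet mixture. Its known fast rate assumes that the variance and the upper semi-variance of the loss are comparable. We determine what holds without this assumption. For every model with integrable logits, the ratio of semi-variance to variance is at least $1-(1+\sqrt p)e^{-\sqrt p}$, where $p$ is the smallest mixture weight, and this constant is exact. For losses in $[0,1]$, equal weights and a model class of metric entropy $n$, we bound the Monte Carlo generalization gap by a constant times $\sqrt{\epsilon\min\{K\hat{\mathbb V}_+,\hat{\mathbb V}_+^{1/2}\}}+\epsilon$. Here $\epsilon=n/M$ and $\hat{\mathbb V}_+$ is the empirical semi-variance. For $M\ge n$ and $n$ above an absolute constant, we prove a matching lower bound, using $O(n)$ classes and truncated Dirichlet components. In this setting, the worst-case remainder of the DirMixE objective with a fixed regularization weight has order $\min\{K\epsilon,\epsilon^{2/3}\}$. Moreover, no continuous nondecreasing penalty on $\hat{\mathbb V}_+$ matches variance regularization uniformly in $K$. Finally, under stratified sampling, centering the semi-variance within each component removes the dependence on $K$.

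## 1 Introduction

A classifier trained on long-tailed data may be deployed under a very different label distribution. Test agnostic long-tail recognition [2] asks for good performance across such distributions. DirMixE, proposed by Yang et al. [1], draws label distributions from a mixture of Dirichlet components and assigns one expert to each component. It then minimizes the empirical mean of the resulting losses plus a multiple of their upper semi-variance.

The semi-variance is attractive because it does not count losses below the mean. However, the classical fast rates rely on the full variance [4]. Theorem 3 of [1] connects the two by assuming $\hat{\mathbb V}\asymp\hat{\mathbb V}_+$. Theorems 1 and 2 of that paper support the assumption for exponential, Gamma and Pareto losses, and for mixtures under a side condition. Yet the law of the loss is determined by the learned model. Furthermore, [1] controls its approximation error by increasing the number of components, so any dependence on $K$ hidden in the assumption matters. We settle how far these three theorems can be improved in this direction.

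First, we find the **exact worst-case ratio** of semi-variance to variance. It is
$$\rho^\star(p)=1-(1+\sqrt p)\,e^{-\sqrt p},$$
where $p$ is the smallest mixture weight. No parametric form is imposed on the law of the loss.

Secondly, for bounded losses we prove a **generalization bound without the comparability assumption**. For equal weights, we show that its worst-case order is optimal simultaneously in the sample size, the metric entropy, the number of experts and the semi-variance. Our examples use the logit adjustment loss itself, with truncated Dirichlet components and a number of classes proportional to the entropy.

On top of this, we show that **reshaping the penalty does not help**. For every continuous nondecreasing penalty on the semi-variance, the excess risk can exceed the guarantee of variance regularization by a factor of order $\min\{\sqrt K,(M/n)^{1/4}\}$. For fixed $K$ this is a constant. When $K$ grows fast enough, it changes the exponent of the rate.

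Finally, we identify global centering as the cause. With stratified sampling, a **local semi-variance** remains one-sided and recovers the rate of variance regularization.

## 2 Related Work

**Test Agnostic Recognition.** Logit adjustment [3] adapts a classifier to a prescribed label distribution. SADE [2] combines experts trained for a few fixed distributions, and DirMixE [1] replaces these points by Dirichlet components. To our knowledge, the conditional result in [1] is the closest earlier guarantee for its regularizer.

**Variance-based Regularization.** Maurer and Pontil [4] prove uniform empirical Bernstein bounds. They show that variance penalization has excess risk of order $1/M$ when an optimal hypothesis has zero variance. Duchi and Namkoong [5] give a convex surrogate. Lee, Park and Shin [6] analyze optimized certainty equivalents and relate them to the full variance. The semi-variance goes back to Markowitz [7]. These works do not determine the rate attainable from the mean and the upper semi-variance alone.

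**Convex Functions of Log-concave Vectors.** Paouris and Valettas [8] and Valettas [9] control the lower deviations of convex functions through concavity properties of their distribution functions. We use the same mechanism. Comparing a log-concave distribution function with an exponential one by counting crossings is classical [10], [11]. Grechuk and Zabarankin [12] recently obtained sharp Chebyshev inequalities for such laws. The one-component constant $1-2/e$ follows from the classical comparison, and we do not claim that comparison as new.

In this paper, we solve the extremal problem for mixtures, which need not be log-concave, and derive its statistical consequences.

## 3 Problem Formulation

Let $\mathcal D$ be the training distribution over inputs and $C\ge2$ classes, with positive label probabilities $\pi$. For logits $u$ and a test label distribution $P$, put $g=u+\log\pi$ and $z_j=\log(P_C/P_j)$, so that $z_C=0$. The logit adjustment loss of [1] is
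$$\ell_{\mathsf{LA}}(u,y;P)=\log\sum_{j=1}^C e^{g_j+z_j}-g_y-z_y. \tag{1}$$

**The Meta-distribution.** We draw a component $\xi\in\{1,\dots,K\}$ with positive probabilities $p_1,\dots,p_K$, and then draw $P\sim\mathsf{Dir}(\alpha^{(\xi)})$. Write $p=\min_kp_k$. Each component may optionally be **truncated**, that is, conditioned on a convex set of log-odds $z$ of positive probability. A cap on the imbalance ratio of $P$ is one example. We allow this because [1] assumes a bounded loss, while (1) is unbounded under an untruncated Dirichlet law.

**The Loss Statistics.** A model $f=(f^{(1)},\dots,f^{(K)})$ consists of experts with $\mathcal D$-integrable logits. Its loss on a draw is
$$L_f(\xi,P)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell_{\mathsf{LA}}(f^{(\xi)}(x),y;P).$$
With $t_\pm=\max\{\pm t,0\}$, define
$$\mu(f)=\mathbb EL_f,\qquad \mathbb V(f)=\mathbb E(L_f-\mu(f))^2,\qquad \mathbb V_+(f)=\mathbb E(L_f-\mu(f))_+^2 .$$
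Hats denote the same functionals of the empirical distribution of $M$ independent draws. DirMixE minimizes $\hat\mu+\lambda\hat{\mathbb V}_+$ over a class $\mathcal F$. An **instance** consists of $\mathcal D$, the meta-distribution and $\mathcal F$. It is **$B$-bounded** if every $L_f$ takes values in $[0,B]$.

**Goal.** We seek the best bound on the Monte Carlo gap $\mu-\hat\mu$ in terms of $\hat{\mathbb V}_+$. This is the part of [1, Thm. 3] that uses the semi-variance. We work with the global bound $B$, without the induced-subclass refinement or a shift of the meta-distribution.

## 4 Theoretical Analysis

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The proofs are given in Appendices A–D.

### 4.1 The Exact Semi-Variance/Variance Ratio

**Theorem 1 (Sharp Ratio).** *Fix mixture weights with minimum $p$.*

*a) Every model satisfies $\mathbb V_+(f)\ge\rho^\star(p)\,\mathbb V(f)$, for all data distributions, Dirichlet parameters and truncations.*

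*b) The constant cannot be increased, even for two classes and untruncated components.*

*c) If $K\ge2$, then for any fixed data distribution and meta-distribution, the infimum of $\mathbb V_+/\mathbb V$ over all models is at most $p$.*

**Remark 1 (Size of the Constant).** Since $\rho^\star(p)=\frac12\int_0^pe^{-\sqrt t}\,dt$ is concave, we have
$$(1-2/e)\,p\le\rho^\star(p)\le p/2 .$$
Thus the worst ratio has order $p$ for every given mixture with $K\ge2$, however concentrated its components are. For the three equal components used in [1], $\rho^\star(1/3)\approx0.1145$. Each single component has ratio at least $1-2/e$, so the ratio of a mixture cannot in general be bounded below by the average of the component ratios.

### 4.2 Generalization without the Comparability Assumption

Let $\mathcal N$ be the smallest size of a subset of $\mathcal F$ whose losses approximate every $L_f$ within $B/M$ in the supremum norm. Under the covering assumption of [1], $\log\mathcal N$ is at most its complexity parameter $\nu$ times a logarithmic factor. Define
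$$\phi(\sigma)=\min\{\sigma^2/p,\;B\sigma\},\qquad \Psi(\sigma)=\sqrt{\epsilon\,\phi(\sigma)}+B\epsilon .$$

**Theorem 2 (Semi-Variance Bernstein Bound).** *Consider a $B$-bounded instance with $\mathcal N<\infty$. Let $\delta\in(0,1)$ and $\epsilon=\log(3\mathcal N/\delta)/M$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies both*
$$\mu(f)-\hat\mu(f)\le\sqrt{\frac{2\epsilon\,\hat{\mathbb V}_+(f)}{\rho^\star(p)}}+\frac{8B\epsilon}{\sqrt{\rho^\star(p)}}, \tag{2}$$
$$\mu(f)-\hat\mu(f)\lesssim\Psi\Big(\sqrt{\hat{\mathbb V}_+(f)}\Big). \tag{3}$$
*The factor $2/\rho^\star(p)$ in (2) cannot be replaced by a smaller number depending only on the weights, even for singleton classes and with an arbitrary $o(M^{-1/2})$ remainder.*

Inequality (2) has the best leading constant. Inequality (3) has the best order, as the next subsection shows.

**Remark 2 (Finite Training Data).** Suppose the per-example loss lies in $[0,B]$. Then Thm. 2 applies conditionally on a training set of size $N$, with $\mathcal D$ replaced by its empirical law and $\pi$ held fixed. The usual $N^{-1/2}$ uniform deviation term is added afterwards. Our lower bounds hold even when $\mathcal D$ is known exactly.

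### 4.3 Matching Lower Bounds

Let $\mathfrak I$ be the family of $B$-bounded instances with $K$ equal weights and $|\mathcal F|\le2^n+1$. **In this subsection, $p=1/K$, $\epsilon=n/M$ and $n_0\le n\le M$, where $n_0$ is an absolute constant.** For constant $\delta$, inequality (3) holds on $\mathfrak I$ with this $\epsilon$. The examples below have truncated components and at most $2n+2$ classes, and they may depend on $M$.

**Theorem 3 (Lower Bound for the Gap).** *For every $\sigma\in(0,B]$, there is an instance in $\mathfrak I$ on which, with probability at least $3/4$, some $f\in\mathcal F$ satisfies*
$$\hat{\mathbb V}_+(f)\le\sigma^2\qquad\text{and}\qquad\mu(f)-\hat\mu(f)\gtrsim\Psi(\sigma).$$

**Remark 3 (What the Assumption Hides).** Suppose a bound of the shape used in [1],
$$\mu\le\hat\mu+A\sqrt{\epsilon\hat{\mathbb V}_+}+r,$$
holds uniformly over $\mathcal F$ with probability at least $1/2$ on every instance in $\mathfrak I$. Taking $\sigma=B/K$ shows that either $A\gtrsim\sqrt K$ or $r\gtrsim B\sqrt{\epsilon/K}$. Hence the coefficient grows with the number of experts, or the remainder decays only as $M^{-1/2}$.

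A large gap need not imply that learning fails. We therefore turn to the excess risk $\mu(\hat f)-\mu(f^\star)$, where $f^\star$ minimizes $\mu$ over $\mathcal F$ and
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \hat\mu(f)+\psi\big(\hat{\mathbb V}_+(f)\big).$$
Here a **penalty** $\psi$ is any continuous nondecreasing function on $[0,\infty)$. It may depend on $M,n,K,B$ and $\sigma$.

**Theorem 4 (The Best Semi-Variance Penalty).** *Let $\sigma\in(0,B]$.*

*a) For every penalty, there is an instance in $\mathfrak I$ with $\mathbb V(f^\star)\le\sigma^2$ on which, with probability at least $1/3$, every minimizer $\hat f$ has excess risk $\gtrsim\Psi(\sigma)$.*

*b) Some penalty has excess risk $\lesssim\Psi(\sigma)$, with probability at least $3/4$, on every instance in $\mathfrak I$ with $\mathbb V(f^\star)\le\sigma^2$.*

On the same instances, variance penalization achieves $\sigma\sqrt\epsilon+B\epsilon$ [4]. For $\sigma=B\sqrt\epsilon$ and $K\ge\epsilon^{-1/2}$, this is of order $B\epsilon$, while the best semi-variance penalty gives $B\epsilon^{3/4}$.

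Next, we specialize to the linear penalty of DirMixE.

**Corollary 1 (Exact Remainder for DirMixE).** *For $\lambda>0$, let*
$$r_\lambda=\min\Big\{\frac{K\epsilon}{\lambda},\ \Big(\frac{B^2\epsilon^2}{\lambda}\Big)^{1/3},\ B\sqrt\epsilon\Big\}+B\epsilon .$$

*a) On every instance in $\mathfrak I$, with probability at least $3/4$, we have $\mu-\hat\mu-\lambda\hat{\mathbb V}_+\lesssim r_\lambda$ uniformly over $\mathcal F$.*

*b) There are instances in $\mathfrak I$ with arbitrarily small $\mathbb V(f^\star)$ on which, with probability at least $3/4$, every DirMixE minimizer has both $\mu-\hat\mu-\lambda\hat{\mathbb V}_+\gtrsim r_\lambda$ and excess risk $\gtrsim r_\lambda$.*

For $B=\lambda=1$, the order is $\min\{Kn/M,(n/M)^{2/3}\}$. The transition occurs at $K\asymp(M/n)^{1/3}$.

### 4.4 Removing the Price with Local Semi-Variance

Suppose exactly $p_kM$ independent draws are taken from component $k$, and let $\hat\mu_k(f)$ be their average loss. We define the **local semi-variance** by
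$$\hat{\mathbb V}_{\mathrm{loc}}(f)=\frac1M\sum_{i=1}^M\big(L_f(\xi_i,P_i)-\hat\mu_{\xi_i}(f)\big)_+^2 .$$
It uses the same loss evaluations as $\hat{\mathbb V}_+$, and it never exceeds $\hat{\mathbb V}$.

**Theorem 5 (Bound for Local Centering).** *Consider a $B$-bounded instance, with $\epsilon$ as in Thm. 2. Assume that every $p_kM$ is an integer of size at least $16$. Under the stratified sampling above, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mu(f)-\hat\mu(f)\le4\sqrt{2\epsilon\,\hat{\mathbb V}_{\mathrm{loc}}(f)}+30B\epsilon .$$

In particular, $\mu\le\hat\mu+\lambda\hat{\mathbb V}_{\mathrm{loc}}+(8/\lambda+30B)\epsilon$, where $K$ enters only through the entropy. The lower bounds of Sec. 4.3 persist under stratified sampling (App. C.2), so stratification alone does not give this improvement.

### 4.5 Discussions

#### 4.5.1 Main Ideas of the Analysis

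**One Easy Component.** In the extremal case of Thm. 1, the lightest component has a fluctuating loss that is usually below the mean. The other components have constant losses slightly above it. The semi-variance sees little of the fluctuation.

**Overfitting below the Mean.** Our main lower bound construction places all the capacity of the model class on such easy components. The learner then overfits there at little cost in the penalty. A penalty strong enough to prevent this also rejects good models whose losses fluctuate harmlessly.

#### 4.5.2 Existing Results Used in the Proofs

**(T1) Prékopa's Theorem [13].** A probability measure $Q$ with a log-concave density satisfies $Q(tA+(1-t)A')\ge Q(A)^tQ(A')^{1-t}$ for convex sets $A,A'$ and $t\in(0,1)$.

Next, let $Y_1,\dots,Y_M\in[0,b]$ be independent, with average $\bar Y$ and $s^2=\frac1M\sum_i\operatorname{Var}Y_i$. Each of (T2)–(T4) holds with probability at least $1-e^{-M\epsilon}$.

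**(T2) Bernstein's Inequality [14, Thm. 2.10].** $\mathbb E\bar Y-\bar Y\le s\sqrt{2\epsilon}+b\epsilon/3$.

**(T3) Lower Tail of Nonnegative Sums [15].** $\mathbb E\bar Y-\bar Y\le\sqrt{2b\epsilon\,\mathbb E\bar Y}$, and hence $\sqrt{\mathbb E\bar Y}\le\sqrt{\bar Y}+\sqrt{2b\epsilon}$.

**(T4) Convex Concentration [14, Thm. 6.10].** If $H$ is convex and $M^{-1/2}$-Lipschitz in the Euclidean norm, then $H(Y)\le\mathbb EH(Y)+b\sqrt{2\epsilon}$.

**(T5) Efron–Stein Inequality [14, Thm. 3.1].** A square-integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\frac12\sum_i\mathbb E(G-G_i')^2$, where $G_i'$ is obtained by resampling the $i$-th variable.

Our hard families adapt the paired-coordinate and unseen-point constructions of VC theory [16]. The use of a constant competitor follows the example in [4].

## 5 Conclusion

We have determined the worst-case cost of replacing variance by semi-variance in DirMixE. The two are always comparable at the population level, with exact constant $\rho^\star(p)$. For bounded losses this gives a fast rate without a comparability assumption, but its dependence on the number of experts cannot be removed by reshaping the penalty. Local centering with stratified sampling removes it. These are worst-case statements, and they are consistent with the ratios near $1/2$ that [1] measures on trained models. We have not evaluated local centering experimentally.

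## Appendix A: Proof for the Sharp Ratio

In this appendix, $W$ denotes a standard exponential variable.

### A.1 Basic Lemmas

**Lemma 1.** *Conditionally on $\xi=k$, the loss $L_f$ is square-integrable and has a log-concave distribution function.*

*Proof.* Under $\mathsf{Dir}(\alpha)$, the density of $(z_1,\dots,z_{C-1})$ is proportional to
$$\prod_{j=1}^CP_j^{\alpha_j}=\exp\Big(-\sum_{j<C}\alpha_jz_j\Big)\Big(1+\sum_{j<C}e^{-z_j}\Big)^{-\sum_j\alpha_j}. \tag{4}$$
This density is log-concave, and truncation preserves log-concavity. By (1), $L_f$ is convex and Lipschitz in $z$. It is square-integrable because log-concave laws have all moments. Its sublevel sets $A_u$ are convex and satisfy $tA_u+(1-t)A_v\subseteq A_{tu+(1-t)v}$. Now apply (T1). ∎

**Lemma 2.** *Let $X$ have a log-concave distribution function $F$, mean $m$ and finite variance $s^2$. Then*

*a) $\mathbb EX_-^2\le\mathbb EY_-^2$, where $Y=m+s(1-W)$;*

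*b) $\mathbb EX_-^2\le36(\mathbb E|X|)^2$.*

*Proof.* a) We may assume $s>0$. The distribution function of $Y$ is $F_Y(u)=\min\{1,e^{(u-m-s)/s}\}$. Put $h=F-F_Y$. The first two moments of $X$ and $Y$ agree, so
$$\int h(u)\,du=\int u\,h(u)\,du=0,\qquad \mathbb EX_-^2-\mathbb EY_-^2=\int2u_-\,h(u)\,du .$$
The set $I=\{h>0\}$ equals $\{u:\log F(u)>(u-m-s)/s\}$. By concavity it is an interval, and it is bounded above by $m+s$.

If $I$ is null, then $h\le0$ a.e. If $I$ is a half-line with endpoint $b$, then $(u-b)h(u)\le0$. In either case the moment identities force $h=0$ a.e.

Otherwise $I$ has finite endpoints $a<b$. Let $l$ be the affine function that agrees with $2u_-$ at $a$ and $b$. By convexity, $(2u_--l(u))h(u)\le0$ everywhere. Since $\int lh=0$, integration proves a).

b) We may assume $t:=2\mathbb E|X|>0$. Markov's inequality gives $F(t)\ge1/2$. For $u,v\ge0$, log-concavity gives $F(t)F(t-u-v)\le F(t-u)F(t-v)$. Integrating over $u$ and $v$, we obtain
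$$\tfrac12F(t)\,\mathbb E(t-X)_+^2\le\big(\mathbb E(t-X)_+\big)^2\le9(\mathbb E|X|)^2 .$$
The claim follows from $X_-\le(t-X)_+$. ∎

### A.2 Proof of Thm. 1

Put $\kappa=(1+\sqrt p)e^{-\sqrt p}$ and $X=L_f-\mu(f)$. Let $\mathbb E_k$ denote expectation given $\xi=k$, and let $m_k,s_k^2$ be the conditional mean and variance of $X$. Part a) is equivalent to $\mathbb EX_-^2\le\kappa\,\mathbb EX^2$. Define
$$R(v)=\mathbb E(W+v-1)_+^2=\begin{cases}2e^{v-1},&v\le1,\\ 1+v^2,&v\ge1.\end{cases}$$
For $K=1$, Lemmas 1 and 2 give $\mathbb EX_-^2\le R(0)\,\mathbb EX^2$, and $R(0)=2/e=\kappa$. In Steps 1 and 2 we therefore assume $K\ge2$.

**Step 1: Local Variation.** Consider
$$Q(v)=\frac{R(v)}{1+v_+^2/(1-p)} .$$
It increases on $(-\infty,0]$, and it decreases to $1-p$ on $[1,\infty)$. On $[0,1]$,
$$(\log Q)'(v)=\frac{(1-v)^2-p}{1-p+v^2}.$$
Hence $\max Q=Q(1-\sqrt p)=\kappa$. Lemma 2a) gives $\mathbb E_kX_-^2\le s_k^2R(-m_k/s_k)$, so
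$$\mathbb E_kX_-^2\le\kappa\Big(s_k^2+\frac{(m_k)_-^2}{1-p}\Big). \tag{5}$$
This also holds when $s_k=0$, since $\kappa\ge1-p$.

**Step 2: Global Variation.** We claim that
$$\sum_kp_k(m_k)_-^2\le(1-p)\sum_kp_km_k^2. \tag{6}$$
Since $\mathbb EX=0$, we can put $a=\sum_kp_k(m_k)_-=\sum_kp_k(m_k)_+$. The claim is trivial if $a=0$.

Suppose $a>0$. Each $(m_k)_-$ is at most $a/p$, so $\sum_kp_k(m_k)_-^2\le a^2/p$. The components with $m_k>0$ have total weight at most $1-p$, so Cauchy–Schwarz gives $\sum_kp_k(m_k)_+^2\ge a^2/(1-p)$. These two bounds imply (6).

Averaging (5) and using (6), we get $\mathbb EX_-^2\le\kappa\sum_kp_k(s_k^2+m_k^2)=\kappa\,\mathbb EX^2$. This proves a).

**Step 3: The Extremal Law.** Assume $p_1=p$. Let $X^\star=\sqrt p-W$ on component 1, and let $X^\star=p/(1+\sqrt p)$ on the others. Direct computation gives
$$\mathbb EX^\star=0,\qquad\mathbb E(X^\star)^2=\frac{2p}{1+\sqrt p},\qquad\mathbb E(X^\star)_-^2=2p\,e^{-\sqrt p}.$$
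Thus the ratio of $X^\star$ is $\rho^\star(p)$.

**Step 4: Realization.** Take one input and two equally likely labels. An expert with $g=(-a/\alpha,0)$ has loss within $\log2$ of $\frac12|z_1-a/\alpha|$.

Let component 1 be $\mathsf{Dir}(\alpha,1)$. We can write $P_1=e^{-W/\alpha}$, so
$$\alpha z_1=W+\alpha\log(1-e^{-W/\alpha}).$$
For $\alpha\le1$, the logarithm is dominated in absolute value by the square-integrable variable $|\log(1-e^{-W})|$. Hence $\alpha z_1\to W$ in $L^2$ as $\alpha\to0$. Let the other components be any fixed Dirichlet laws, so that $\alpha z_1\to0$ in $L^2$ there.

Choose $a=t+\sqrt p$ for expert 1 and $a=t+p/(1+\sqrt p)$ for the others. Then $2\alpha L_f\to|t+X^\star|$ in $L^2$. Also, $|t+X^\star|-t\to X^\star$ in $L^2$ as $t\to\infty$. The ratio is invariant under shifts and positive scalings, and it is $L^2$-continuous at nonconstant variables. This proves b).

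**Step 5: A Fixed Meta-distribution.** Give expert 1 the constant scores $g=0$, and give the others $g=(-t,0,\dots,0)$. As $t\to\infty$, we have $L_f/t\to\pi_1\mathbf 1\{\xi\ne1\}$ in $L^2$. The limit has ratio $p$, which proves c). ∎

## Appendix B: Proof for the Generalization Upper Bound

**Lemma 3.** *Let $L_f\in[0,B]$, $X=L_f-\mu(f)$ and $D=\mathbb EX_+$. Then $\mathbb V(f)\le\mathbb V_+(f)+144\,\phi(D)$.*

*Proof.* Since $\mathbb EX_-=D$ and $X_-\le B$, we have $\mathbb EX_-^2\le BD$. Moreover, Lemmas 1 and 2b) give
$$\mathbb EX_-^2\le36\sum_kp_k(\mathbb E_k|X|)^2\le\frac{36}{p}(\mathbb E|X|)^2=\frac{144D^2}{p}.\qquad∎$$

**Proof of Thm. 2.** Both bounds are trivial when $\epsilon>1$, so assume $\epsilon\le1$. Note that $1/M\le\epsilon$.

**Step 1: Concentration on the Cover.** For each member $f'$ of the cover, put $X=L_{f'}-\mu(f')$ and $D=\mathbb EX_+$. Apply (T2) to $L_{f'}$, and apply (T3) to $X_+$ and to $X_+^2$. These $3\mathcal N$ inequalities hold together with probability at least $1-\delta$.

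Fix $f$, let $f'$ approximate it, and write $\hat\sigma=\hat{\mathbb V}_+(f)^{1/2}$. The gaps $\mu-\hat\mu$ of $f$ and $f'$ differ by at most $2B\epsilon$. Also, $\hat{\mathbb V}_+(f')^{1/2}\le\hat\sigma+2B\epsilon$.

If $\hat\mu(f')>\mu(f')$, both bounds follow at once. Otherwise $X_+\le(L_{f'}-\hat\mu(f'))_+$ pointwise, so
$$\hat{\mathbb E}X_+\le(\hat{\mathbb E}X_+^2)^{1/2}\le\hat\sigma+2B\epsilon .$$
The three concentration inequalities now give
$$\sqrt{\mathbb V_+(f')}\le\hat\sigma+4B\sqrt\epsilon,\qquad D\le2\hat\sigma+8B\epsilon, \tag{7}$$
$$\mu(f)-\hat\mu(f)\le\sqrt{2\epsilon\,\mathbb V(f')}+\tfrac73B\epsilon. \tag{8}$$

**Step 2: The Two Bounds.** Insert Thm. 1a) and the first part of (7) into (8). Since $4\sqrt2+7/3<8$, we obtain (2).

For (3), observe that $D\le10\max\{\hat\sigma,B\epsilon\}$. Hence $\phi(D)\le100(\phi(\hat\sigma)+B^2\epsilon)$. Also $\hat\sigma^2\le\phi(\hat\sigma)$, because $\hat\sigma\le B$. By Lemma 3 and (7), $\mathbb V(f')\lesssim\phi(\hat\sigma)+B^2\epsilon$. Substituting this into (8) proves (3).

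**Step 3: The Leading Constant.** Take an example from Thm. 1b) and truncate $z_1$ to a long interval. This gives a bounded loss whose ratio $\rho$ is arbitrarily close to $\rho^\star(p)$. By the central limit theorem and the law of large numbers,
$$\sqrt M(\mu-\hat\mu)/\hat{\mathbb V}_+^{1/2}\Rightarrow N(0,1/\rho).$$
Suppose (2) holds with a factor $A$ in place of $2/\rho^\star(p)$ and with an $o(M^{-1/2})$ remainder. Then $A\rho\log(3/\delta)\ge t_\delta^2$ for $\delta<1/2$, where $t_\delta$ is the upper $\delta$-quantile of $N(0,1)$. Letting $\delta\to0$ gives $A\ge2/\rho$. ∎

## Appendix C: Proofs for the Lower Bounds

### C.1 Reduction to Ideal Losses

Fix $d\ge1$, $T\ge1$ and $\beta>0$. Let $W_1,\dots,W_d$ be independent standard exponential variables conditioned on $[0,T]$. They are independent of $\xi$, which is uniform on $\{1,\dots,K\}$. Put $U_j=(W_j-T+1)_+\in[0,1]$.

By choosing $T$, we can give $\theta=\mathbb P(U_j>0)=(e-1)/(e^T-1)$ any value in $(0,1]$. Moreover,
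$$\mathbb E[U_j\mid U_j>0]\ge\mathbb E[U_j^2\mid U_j>0]=\frac{2e-5}{e-1}>\frac14. \tag{9}$$
An **ideal loss** has the form
$$L=b_\xi+\beta\max_{j\in S_\xi}U_j,\qquad b_k\ge0,\quad S_k\subseteq\{1,\dots,d\},$$
where an empty maximum is zero. In particular, nonnegative constants are ideal losses.

**Lemma 4 (Realization).** *Consider a finite family of ideal losses with common $d,T,\beta$. There are instances with $d+2$ classes and one model per ideal loss, indexed by small $\alpha>0$, with the following properties as $\alpha\to0$. The law of $(\xi,\alpha z_1,\dots,\alpha z_d)$ tends to that of $(\xi,W_1,\dots,W_d)$ in total variation. The difference between each model's loss and its ideal loss at $W_j=\alpha z_j$ tends to zero uniformly on the support.*

*Proof.* Let $C=d+2$. Component $k$ is $\mathsf{Dir}(\alpha,\dots,\alpha)$ truncated to the box
$$0\le z_j\le T/\alpha\quad(j\le d),\qquad k-1\le z_{d+1}\le k .$$
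By (4), its density is proportional to $\exp(-\sum_{j\le d}\alpha z_j)$ times a factor in $[e^{-\alpha K}C^{-C\alpha},1]$. This proves the first assertion.

Let $\mathcal D$ put mass $\alpha\beta$ on an input $x_\star$ with label $C$. Divide the remaining mass equally among inputs $x_1,\dots,x_C$, where $x_j$ has label $j$. On these inputs, every expert gives the correct label a margin so large that the loss is at most $\alpha$ throughout the boxes.

At $x_\star$, expert $k$ uses $g_C=0$, $g_{d+1}=b_k/(\alpha\beta)$ and, for $j\le d$,
$$g_j=\begin{cases}g_{d+1}-(T-1)/\alpha,&j\in S_k,\\ -T/\alpha,&j\notin S_k.\end{cases}$$
Then $\alpha\beta\max_{j\le C}(g_j+z_j)$ is within $\alpha\beta K$ of the ideal loss. A log-sum-exp of $C$ numbers is within $\log C$ of their maximum. Hence the total error is at most $\alpha+\alpha\beta(K+\log C)$. ∎

**Transfer to Instances.** Keep $M$ fixed and let $\alpha\to0$. The real and ideal samples can be coupled to agree with probability tending to one. On that event, $\hat\mu$, $\hat{\mathbb V}_+$ and any continuous penalty of $\hat{\mathbb V}_+$ converge uniformly to their ideal values. The population moments converge as well.

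All ideal losses below are at most $0.8B$. All their comparisons and probability bounds hold with a fixed positive margin. Therefore it suffices to prove the lower bounds for ideal losses, at the cost of halving the constants.

### C.2 The Hard Families

**Lemma 5.** *Let $c_0=1/2560$ and $\sigma\in(0,B]$. There is a family $\mathcal H_\sigma$ of at most $2^n$ ideal losses with common $d\le2n$, $T$ and $\beta$. Its members take values in $[B/4,3B/4]$ and have the same mean $\bar\mu$. With probability at least $0.9$, some member satisfies*
$$\hat{\mathbb V}_+\le\sigma^2/4,\qquad\bar\mu-\hat\mu\ge c_0\Psi(\sigma).$$

*Proof.* **Case 1: $\phi(\sigma)<B^2\epsilon$.** Here $\Psi(\sigma)\le2B\epsilon$. Take $d=n$, $\theta=1/(20M)$ and
$$L_S=\frac B2+\frac B4\max_{j\in S}U_j,\qquad|S|=\lceil n/2\rceil .$$
The expected number of coordinates that are nonzero in at least one draw is at most $n/20$. By Markov's inequality, with probability at least $0.9$ some $S$ avoids all of them. For this $S$ we have $\hat{\mathbb V}_+=0$. By (9),
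$$\bar\mu-\hat\mu\ge\frac B{16}\big(1-(1-\theta)^{|S|}\big)\ge\frac{B|S|\theta}{32}\ge\frac{B\epsilon}{1280}\ge c_0\Psi(\sigma).$$

**Case 2: $\phi(\sigma)\ge B^2\epsilon$.** Here $\sigma\ge B\epsilon$ and $\Psi(\sigma)\le2\sqrt{\epsilon\phi(\sigma)}$. Put
$$q=\frac{\lceil K\sigma/B\rceil}{K},\qquad\beta=\frac{\sigma}{4q}.$$
Then $\epsilon\le q\le1$ and $\beta\le B/4$. Since $q\le2\max\{1/K,\sigma/B\}$, we also have $\sigma^2/q\ge\phi(\sigma)/2$.

Call a draw **active** if $\xi\le Kq$. Take $d=2n$ and $\theta=1/(2n)$, and index the coordinates by pairs $(j,\pm)$ with $j\le n$. For $\omega\in\{+,-\}^n$, define
$$h_\omega=\mathbf 1\{\xi\le Kq\}\Big(\max_{j\le n}U_{j,\omega_j}-1\Big)\in[-1,0],\qquad L_\omega=\frac B2+\beta h_\omega .$$
These are ideal losses with a common mean. With superscripts denoting draws, let
$$G=\max_\omega\sum_{i=1}^M\big(\mathbb Eh_\omega-h_\omega^{(i)}\big).$$

**Step 1: The Expected Gap.** Call a draw **simple** if it is active and exactly one of its $2n$ coordinates is nonzero. Put
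$$\Delta_j=\sum_{i\text{ simple}}\big(U_{j,+}^{(i)}-U_{j,-}^{(i)}\big).$$
Choose $\hat\omega_j=-$ if $\Delta_j>0$, and $\hat\omega_j=+$ otherwise. Let $h_+$ correspond to the all-plus vector. Summed over the simple draws, $h_+-h_{\hat\omega}$ equals $\sum_j(\Delta_j)_+$.

Now condition on which draws are simple and on their values. This fixes $\hat\omega$. The conditional law of every other draw is invariant under swaps within pairs, so $h_+-h_{\hat\omega}$ has conditional mean zero there. Consequently,
$$\mathbb EG\ge\mathbb E\sum_i\big(h_+^{(i)}-h_{\hat\omega}^{(i)}\big)=\sum_j\mathbb E(\Delta_j)_+ .$$

Each $\Delta_j$ is a sum of $M$ independent symmetric variables bounded by one. By (9),
$$w:=\mathbb E\Delta_j^2\ge Mq\cdot2\theta(1-\theta)^{2n-1}\cdot\frac14\ge\frac{Mq}{11n},\qquad\mathbb E\Delta_j^4\le w+3w^2 .$$
Hölder's inequality and $Mq\ge n$ give
$$\mathbb E|\Delta_j|\ge\frac{w}{\sqrt{1+3w}}\ge\frac1{13}\sqrt{\frac{Mq}n}.$$
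By symmetry, $\mathbb E(\Delta_j)_+=\frac12\mathbb E|\Delta_j|$. Hence $\mathbb EG\ge\sqrt{nMq}/26$.

**Step 2: Concentration.** Resampling one draw changes $G$ by at most one. It does not change $G$ unless the old or the new draw is active. By (T5), $\operatorname{Var}G\le Mq$.

Let $\hat q$ be the fraction of active draws. Chebyshev's inequality gives
$$\mathbb P\big(G<\sqrt{nMq}/52\big)\le\frac{52^2}{n},\qquad\mathbb P(\hat q>2q)\le\frac1{Mq}\le\frac1n .$$
For a sufficiently large $n_0$, neither event occurs with probability at least $0.9$.

**Step 3: The Semi-Variance.** Every $L_\omega$ is at most $B/2$, and its empirical mean is at least $B/2-\beta\hat q$. Thus $\hat{\mathbb V}_+^{1/2}\le2\beta q=\sigma/2$. The member attaining $G$ has gap
$$\frac{\beta G}M\ge\frac{\sigma\sqrt{\epsilon/q}}{208}\ge\frac{\sqrt{\epsilon\phi(\sigma)}}{295}\ge c_0\Psi(\sigma).\qquad∎$$

Thm. 3 follows from Lemmas 4 and 5.

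**Stratified Sampling.** Suppose $K$ divides $M$ and each component receives $M/K$ draws. In Case 2 we then have $\hat q=q$, and the symmetry argument and the bounds on $w$ and $\operatorname{Var}G$ remain valid. No other ideal loss in this appendix depends on $\xi$. Hence all the lower bounds also hold under stratified sampling.

### C.3 Proofs of Thm. 4 and Corollary 1

We may assume $\psi(0)=0$. We use repeatedly that $\Psi(a\sigma)\ge a\Psi(\sigma)$ for $a\in[0,1]$.

**Claim 1 (Weak Penalties Overfit).** *Let $\tau\in(0,B]$ and $\gamma=c_0\Psi(\tau)$, and suppose $\psi(\tau^2)\le\gamma/3$. Add the constant loss $\bar\mu-\gamma/3$ to $\mathcal H_\tau$. With probability at least $0.9$, every minimizer has excess risk $\gamma/3$, and its risk exceeds its objective by at least $2\gamma/3$.*

*Proof.* The constant is positive because $\gamma\le2c_0B$. It is the optimal model, has zero variance, and has objective $\bar\mu-\gamma/3$. On the event in Lemma 5, some member of $\mathcal H_\tau$ has objective at most $\bar\mu-2\gamma/3$. Every minimizer therefore belongs to $\mathcal H_\tau$ and has risk $\bar\mu$. ∎

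**Proof of Thm. 4a).** Let $U$ be a standard exponential variable conditioned on $[0,1]$, which corresponds to $d=T=1$. Let $a\in(0,1)$ be the absolute constant with $a^2=\mathbb E(U-\mathbb EU)_+^2/32$. Put $\tau=a\sigma$ and $\gamma=c_0\Psi(\tau)$, so that $\gamma\gtrsim\Psi(\sigma)$.

If $\psi(\tau^2)\le\gamma/3$, Claim 1 proves the assertion.

Otherwise, consider the class consisting of $L^\star=B/2+\sigma U/4$ and the constant $\mathbb EL^\star+\gamma/6$. The optimal model is $L^\star$, whose variance is at most $\sigma^2/16$. By the central limit theorem and the law of large numbers, the event
$$\hat\mu(L^\star)\ge\mathbb EL^\star,\qquad\hat{\mathbb V}_+(L^\star)\ge\tau^2$$
has probability tending to $1/2$ as $M\to\infty$. This probability depends only on $M$, so it is at least $0.4$ once $n_0$ is large enough. On this event, the objective of $L^\star$ exceeds $\mathbb EL^\star+\gamma/3$. The constant is then selected, and its excess risk is $\gamma/6$. ∎

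**Proof of Thm. 4b).** Apply (3) with $\delta=1/12$, and take $\psi(v)=c_1\Psi(\sqrt v)$ with a sufficiently large absolute constant $c_1$. With probability at least $11/12$,
$$\mu(\hat f)\le\hat\mu(\hat f)+\psi(\hat{\mathbb V}_+(\hat f))\le\hat\mu(f^\star)+\psi(\hat{\mathbb V}_+(f^\star)).$$
We have $\mathbb E\hat{\mathbb V}_+(f^\star)\le\mathbb E\hat{\mathbb V}(f^\star)\le\sigma^2$. By the inequalities of Markov and Chebyshev, each of the bounds
$$\hat{\mathbb V}_+(f^\star)\le12\sigma^2,\qquad\hat\mu(f^\star)\le\mu(f^\star)+\sigma\sqrt{12/M}$$
fails with probability at most $1/12$. The claim follows because $\sigma/\sqrt M\le\Psi(\sigma)$ and $\Psi(\sqrt{12}\,\sigma)\le\sqrt{12}\,\Psi(\sigma)$. ∎

**Proof of Corollary 1.** For a), it suffices by (3) to bound $c_1\sqrt{\epsilon\phi(\sigma)}-\lambda\sigma^2$ for $\sigma\in[0,B]$. This quantity is at most each of
$$c_1\sigma\sqrt{K\epsilon}-\lambda\sigma^2\lesssim\frac{K\epsilon}\lambda,\qquad c_1\sqrt{B\sigma\epsilon}-\lambda\sigma^2\lesssim\Big(\frac{B^2\epsilon^2}\lambda\Big)^{1/3},\qquad c_1B\sqrt\epsilon .$$

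For b), put $m=r_\lambda-B\epsilon$ and $\sigma_0=\max\{m/\sqrt{K\epsilon},\ m^2/(B\epsilon)\}$. The definition of $m$ gives
$$\sigma_0\le B,\qquad\Psi(\sigma_0)\ge r_\lambda,\qquad\lambda\sigma_0^2\le m .$$
Take $\tau=c_0\sigma_0/3$. Then $\gamma=c_0\Psi(\tau)\ge c_0^2r_\lambda/3$ and $\lambda\tau^2\le c_0^2m/9\le\gamma/3$. Claim 1 therefore applies with $\psi(v)=\lambda v$. In the realization of Lemma 4, the variance of the optimal model tends to zero. ∎

## Appendix D: Proof for the Local Semi-Variance

**Proof of Thm. 5.** Assume $\epsilon\le1$, since the bound is otherwise trivial. Fix a member of the cover, with sampled losses $L_1,\dots,L_M$. Let $\mu_k$ and $s_k^2$ be its mean and variance on component $k$. Define
$$s^2=\sum_kp_ks_k^2,\qquad\tilde V=\frac1M\sum_i(L_i-\mu_{\xi_i})_+^2,\qquad H=\Big(\sum_kp_k(\hat\mu_k-\mu_k)^2\Big)^{1/2}.$$

**Step 1: Known Centers.** Applying Thm. 1a) to each component separately gives $\mathbb E\tilde V\ge(1-2/e)s^2\ge s^2/4$. By (T3) and the triangle inequality,
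$$\frac s2\le\sqrt{\tilde V}+B\sqrt{2\epsilon}\le\sqrt{\hat{\mathbb V}_{\mathrm{loc}}}+H+B\sqrt{2\epsilon}.$$

**Step 2: Estimated Centers.** As a function of $(L_1,\dots,L_M)$, $H$ is convex and $M^{-1/2}$-Lipschitz. Moreover,
$$\mathbb EH^2=\sum_kp_k\frac{s_k^2}{p_kM}\le\frac{s^2}{16}.$$
By (T4), $H\le s/4+B\sqrt{2\epsilon}$. Together with Step 1, this gives $s\le4\hat{\mathbb V}_{\mathrm{loc}}^{1/2}+8B\sqrt{2\epsilon}$.

**Final Step.** By (T2),
$$\mu-\hat\mu\le s\sqrt{2\epsilon}+\frac{B\epsilon}3\le4\sqrt{2\epsilon\,\hat{\mathbb V}_{\mathrm{loc}}}+\frac{49}3B\epsilon .$$
We used three concentration events for each member of the cover, so all of them hold with probability at least $1-\delta$. Passing from the cover to an arbitrary $f$ changes both the gap and $\hat{\mathbb V}_{\mathrm{loc}}^{1/2}$ by at most $2B\epsilon$. Since $49/3+2+8\sqrt2<30$, the theorem follows. ∎
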